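# The number of unstable zeros in undirected consensus systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the right half-plane zeros of the transfer function between two nodes of an undirected consensus network. The nodes are at distance $\delta$, the weighted degrees are at most $\Delta$, and the weights on one shortest path are at least one. For single integrators the count is bounded independently of the size of the network. For fixed $\Delta\ge3$ its maximum has the exact order
$$\delta^{3/2}\,\frac{\ln\delta}{\sqrt{\ln\ln\delta}}\qquad(\delta\to\infty),$$
attained by unweighted graphs. We also treat strictly proper higher-order agents that are stable under all feedback gains in $(0,2\Delta]$ and have no nonzero imaginary poles. For them, the largest number of unstable zeros created by the network is $O(\delta)$ without an integrator, has the order above with one integrator, and is unbounded at every distance with two.

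## I. Introduction

Zeros in the right half-plane limit what feedback can achieve. In a consensus network they can appear when the input and the output are at different nodes, even if all agents are minimum phase.

Zeros of single-integrator consensus networks were studied in [2]. Graph conditions for the presence or absence of unstable zeros were given in [3], and sensor and actuator placement was considered in [4]. For identical higher-order agents, the zeros are preimages of the single-integrator zeros [5].

Herman, Martinec and Sebek [1] wrote the transfer function between nodes at distance $\delta$ in an $N$-node network as a series connection. It has $\delta+1$ closed-loop blocks and $N-\delta-1$ biproper blocks, and the latter carry the zeros created by the network. For single integrators on a connected undirected graph, these zeros are stable if only one path joins the nodes [1], [3].

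These works concern the location or the existence of unstable zeros. We ask how many of the $N-\delta-1$ blocks can have one. We know of no earlier bound for general undirected graphs that is independent of $N$. For undirected graphs normalized as in Section II, the key results are:

1. For single integrators, the number of unstable zeros is bounded in terms of the distance and the maximal degree alone (Theorem 2a).
2. For $\delta\ge2$, $\Delta\ge3$ and $\delta\ln\Delta$ large, this bound is sharp up to an absolute constant, including its logarithmic factors (Theorem 2b).
3. For higher-order agents satisfying a stability assumption, the number of integrators decides whether a bound independent of $N$ exists (Theorem 5).

Two ideas come from the theory of Markov processes. The upper bound combines the $L^p$ sector inequality of Liskevich and Perelmuter [6] with a Doob transform. The lower bound uses a path with attached binary trees as a nearly deterministic delay, a device used for hitting times in [7], [8].

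The results describe the worst case. The extremal graphs are very large and the constants are not optimized.

*Notation.* The letter $C$ denotes a positive absolute constant, which may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The imaginary unit is $\mathrm i$, and $e_v$ is a canonical basis vector. Zeros are counted with multiplicity.

## II. Graph theory

Consider a connected undirected graph with positive edge weights $a_{uv}$, Laplacian $L$, a controlling node $c$ and an observing node $o\ne c$. It belongs to the class $\mathcal C(\delta,\Delta)$ if

- the shortest paths from $c$ to $o$ have $\delta$ edges,
- on one of these paths all weights are at least $1$, and
- $\sum_u a_{uv}\le\Delta$ for every node $v$.

All other weights may be arbitrarily small. The eigenvalues $\lambda_i$ of $L$ lie in $[0,2\Delta]$.

To construct examples we use electrical language. Give an unweighted graph complex *shunts* $y_v$, and solve
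$$x_c=1,\quad x_o=0,\qquad y_vx_v=\sum_{u\sim v}(x_u-x_v)\quad(v\neq c,o).\tag{1}$$
The *transfer admittance* is $Y=\sum_{u\sim o}x_u$. If all $\operatorname{Re}y_v\ge0$, then $|x_v|$ is at most the average of $|x_u|$ over the neighbors of $v$, so $|x_v|\le1$. We write $Y(s)$ for the case in which every $y_v=s$.

An *attachment* of capacity $\chi\in[0,\infty]$ at a node adds to its shunt the value $\chi z/(1+2\chi z)$, read as $1/2$ for $\chi=\infty$. For a graph $K$ with attachments and no other shunts, let $Y_K(z)$ be the transfer admittance.

This function is analytic in $\mathbb C\setminus(-\infty,0]$. Indeed, a homogeneous solution of (1) satisfies $\sum y_v|x_v|^2=-\sum_{u\sim v}|x_u-x_v|^2$. The left side lies in the convex cone spanned by $1$ and $z$, which contains no negative number, so $x=0$.

**Lemma 1.** *There are unweighted graphs $K_d$, obtained from $K$ by replacing each attachment with a tree joined by one edge, whose transfer admittances satisfy $Y(z/(d2^d))\to Y_K(z)$ as $d\to\infty$, locally uniformly in $\mathbb C\setminus(-\infty,0]$.*

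*Proof.* Take a complete binary tree of depth $d$ and join its root to the host node. Hang a path of $\ell$ nodes on each leaf, where $\ell=\lfloor\chi d\rfloor$, or $\ell=d^2$ if $\chi=\infty$. Put $s=z/(d2^d)$. The tree acts as a shunt $y$, equal to the current it draws when the host has potential $1$.

First let $z>0$, so that all potentials lie in $[0,1]$. The binary part absorbs a current $O(1/d)$, and the potential drop along a hanging path is at most $\ell^2s=o(1/d)$. The successive levels of edges have resistances $1,\frac12,\dots,2^{-d}$. If $X$ is the potential of the leaves, then
$$y=(\ell/d)zX+o(1),\qquad 1-X=2y+o(1).$$
Hence $y\to\chi z/(1+2\chi z)$.

For general $z$ we have $1-y=e^T(sI+L')^{-1}e$, where $L'$ is the Laplacian of the tree grounded at the host and $e$ indicates the root. Since $e^TL'^{-1}e=1$, this gives $|1-y|\le\sup_{\lambda>0}|\lambda/(z+\lambda)|$. Vitali's theorem extends the convergence to the slit plane. The shunts $s$ at the nodes of $K$ tend to zero, and the claim follows. ∎

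## III. System model

Each of the $N$ agents has the nonzero, strictly proper open loop $M=\phi/\psi$, with $\phi,\psi$ real coprime polynomials. The outputs satisfy $y=M(s)(-Ly+e_cr_c)$.

For $M=1/s$, the transfer function from $r_c$ to $y_o$ is
$$T(s)=e_o^T(sI+L)^{-1}e_c=\frac{h(s)}{\det(sI+L)},\qquad h(s)=\vartheta\prod_{i=1}^{N-\delta-1}(s+\gamma_i).$$
Here $\vartheta\ge1$ is the sum, over the shortest paths, of the products of their weights. For general $M$, [1, Theorem 3] gives
$$T_{co}=\vartheta\,\frac{\phi^{\delta+1}\prod_{i=1}^{N-\delta-1}(\psi+\gamma_i\phi)}{\prod_{i=1}^N(\psi+\lambda_i\phi)}.\tag{2}$$

For an unweighted graph, a Schur complement gives $h(s)=Y(s)\det(sI+\bar L)$, where $\bar L$ is $L$ without the rows and columns $c,o$. Thus $h$ and $Y$ have the same zeros off $(-\infty,0]$.

The factor $\phi^{\delta+1}$ in (2) only repeats the zeros of the agent, so we leave it out of the count.

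**Problem statement.** Let $U_M$ be the number of roots of $\prod_i(\psi+\gamma_i\phi)$ with $\operatorname{Re}s\ge0$. How large can $U_M$ be in $\mathcal C(\delta,\Delta)$, where $N$ is unrestricted?

## IV. Unstable zeros in graphs

### A. Single integrator dynamics

Put
$$B=16+\delta\ln(2\Delta),\qquad \Psi(B)=\frac{B^{3/2}\ln B}{\sqrt{\ln\ln B}}.$$

**Theorem 2.** *There are absolute constants $C$ and $B_0$ with the following properties.*

*(a) For every network in $\mathcal C(\delta,\Delta)$, the polynomial $h$ has at most $C\Psi(B)$ roots with $\operatorname{Re}s\ge0$.*

*(b) If $\delta\ge2$ and $\Delta\ge3$ are integers and $B\ge B_0$, then for some unweighted network in $\mathcal C(\delta,\Delta)$ it has at least $\Psi(B)/C$ roots with $\operatorname{Re}s>0$.*

Multiplying all weights by a positive constant does not change this count. Part (a) therefore applies to every connected undirected network, with $\Delta$ the ratio of the maximal degree to the smallest weight on a shortest path.

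Part (b) is proved in Appendix B. For part (a) we first count the roots away from $[-2\Delta,0]$. Define
$$\sigma(s)=\frac{|s|+|s+2\Delta|-2\Delta}{\Delta}\ \ge\ \frac{|s|+\operatorname{Re}s}{\Delta}.\tag{3}$$
This function vanishes exactly on that segment.

**Lemma 3.** *For $0<\tau\le1$, the number of roots of $h$ with $\sigma(s)\ge\tau^2$ is $\lesssim(B+\ln(1/\tau))/\tau$.*

*Proof.* Substitute $s=\Delta(1-w)^2/(2w)$ with $|w|<1$. Then $\sigma(s)=(1-|w|)^2/|w|$, so the roots in question have $|w|\le1-\tau/2$.

For $\lambda=\Delta(1-\cos\varphi)$ we have $s+\lambda=\frac{\Delta}{2w}(1-we^{\mathrm i\varphi})(1-we^{-\mathrm i\varphi})$. Since $L$ is symmetric, it follows that $|T|\le2|w|/(\Delta(1-|w|)^2)$. Also $T\sim\vartheta(2w/\Delta)^{\delta+1}$ at $w=0$.

Apply Jensen's formula to $T/w^{\delta+1}$ on $|w|=\varrho=1-\tau/4$. Each root in question contributes at least $\tau/4$. The total is at most $\delta\ln(\Delta/(2\varrho))+2\ln(4/\tau)$. ∎

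This bound degenerates near the origin, where a large network has arbitrarily many time scales. The next lemma, proved in Appendix A, covers all of them.

**Lemma 4.** *For $0<\epsilon\le1/250$, the number of roots of $h$ with $0<|s|\le\Delta/2$ and $|\arg s|\le\pi/2+\epsilon$ is*
$$\lesssim\frac B\epsilon\Big(\ln\frac1\epsilon+e^{CB\epsilon^2}\Big).$$

*Proof of Theorem 2a.* Choose
$$\epsilon=\epsilon_1\sqrt{(\ln\ln B)/B},\tag{4}$$
with an absolute $\epsilon_1$ so small that $\epsilon\le1/250$ and $e^{CB\epsilon^2}\le\ln B$. Lemma 4 then counts $O(\Psi(B))$ roots. The origin is not a root, because the graph is connected. The remaining roots with $\operatorname{Re}s\ge0$ have $\sigma\ge1/2$, and by Lemma 3 there are $O(B)$ of them. ∎

### B. Higher order dynamics

We make the following assumption.

**(S)** The polynomial $\psi+\lambda\phi$ is Hurwitz for all $\lambda\in(0,2\Delta]$, and $\psi$ has no nonzero root on the imaginary axis.

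By (2), its first part makes the modes with $\lambda_i\neq0$ stable throughout the class. By continuity, $\psi$ has no root with $\operatorname{Re}s>0$.

Let $n$ be the number of integrators, that is, the multiplicity of $0$ as a root of $\psi$. If $n\ge1$, write $\psi/\phi=\varkappa s^n(1+O(s))$. The small roots of $\psi+\lambda\phi$ are asymptotic to the $n$th roots of $-\lambda/\varkappa$. So (S) forces $n\le2$ and $\varkappa>0$.

**Theorem 5.** *Fix an integer $\Delta\ge3$ and an agent satisfying (S). Let $U^*(\delta)$ be the supremum of $U_M$ over $\mathcal C(\delta,\Delta)$. Then, with constants depending on $M$ and $\Delta$:*

1. *if $n=0$, then $U^*(\delta)=O(\delta)$;*
2. *if $n=1$, then $U^*(\delta)=\Theta(\Psi(\delta))$ as $\delta\to\infty$;*
3. *if $n=2$, then $U^*(\delta)=\infty$ for every $\delta\ge1$.*

*The lower bounds hold already for unweighted graphs.*

*Proof.* In this proof constants depend on $M$ and $\Delta$. Let $\Omega$ be the image under $\psi/\phi$ of the closed right half-plane together with $\infty$. It is compact in the Riemann sphere, and by (S) it misses $[-2\Delta,0)$. A factor $\psi+\gamma_i\phi$ contributes to $U_M$ only if $-\gamma_i\in\Omega$, and it contributes at most $\deg\psi$.

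*Case $n=0$.* Here $0\notin\Omega$, so $\sigma\gtrsim1$ on $\Omega$ and Lemma 3 applies.

*Case $n=1$.* By compactness, small points $z\in\Omega$ come from small $s$. They therefore satisfy $|\arg z|\le\pi/2+C|z|$. With $\epsilon$ from (4), Lemma 4 bounds the number of roots of $h$ in $\Omega\cap\{|z|\le\epsilon/C\}$ by $O(\Psi(B))$. On the rest of $\Omega$, (3) and compactness give $\sigma\gtrsim\epsilon$. Lemma 3 bounds the number of roots there by $O(B^{5/4})$.

For the lower bound, Appendix B gives $\gtrsim\Psi(B)$ roots $-\gamma_i=z_i/(d2^d)$, where the $z_i$ stay in a compact subset of the open right half-plane as $d\to\infty$. Each of these factors $\psi+\gamma_i\phi$ has a root $s\sim-\gamma_i/\varkappa$, which is unstable for large $d$.

*Case $n=2$.* Let $K$ consist of a path of $\delta$ edges from $c$ to $o$ and a second path $c,v_1,\dots,v_k,\dots,v_k',\dots,v_1',o$, with $R>\delta$ edges between $v_k$ and $v_k'$. Put an attachment of capacity $1$ at each $v_i$ and $v_i'$, and write $y=z/(1+2z)$.

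Let $P(y)$ be the determinant of the $k\times k$ tridiagonal matrix with diagonal $(y+2,\dots,y+2,y+1)$ and off-diagonal entries $-1$. Let $P_1(y)$ be its leading minor of order $k-1$. Splitting into symmetric and antisymmetric vectors shows that the system on the $2k$ nodes has determinant $P(P+2P_1/R)$. Hence
$$Y_K=\frac1\delta+\frac1{RP^2+2PP_1}.$$

For real $y$, the denominator $RP^2+2PP_1$ is nonnegative where $|P_1|\le|P|$. The remaining real $y$ form a bounded set, on which it is at least $-P_1^2/R>-1$ for large $R$. So all $2k$ roots of $RP^2+2PP_1+\delta$ are nonreal, and $Y_K$ has $2k$ nonreal zeros.

By Lemma 1 and Hurwitz's theorem, the polynomial $h$ of $K_d$ has $2k$ roots $-\gamma_i=z_i/(d2^d)$ with $z_i$ converging to these zeros. Each $\psi+\gamma_i\phi$ has two roots $s\sim\pm\sqrt{-\gamma_i/\varkappa}$, one of which is unstable for large $d$. Since $k$ is arbitrary, the claim follows. ∎

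## V. Illustrative examples

The example in [1] uses $M=(s+1)/s^2$, a PI controller on an integrator. It satisfies (S) for every $\Delta$. By Theorem 5, two adjacent nodes in an unweighted graph of maximal degree three can then have arbitrarily many unstable zeros between them. With a proportional controller, the count for such nodes is bounded by an absolute constant.

Theorem 2a fails for directed graphs. Take an arc from $c$ to $o$ and two further directed paths from $c$ to $o$, each with $k$ inner nodes. With unit weights,
$$T(s)=\frac{1+2(s+1)^{-k}}{s(s+3)}.$$
The zeros are $-1+2^{1/k}e^{\mathrm i\pi(2l+1)/k}$. The number of unstable ones grows like $\sqrt k$, although $\delta=1$ and all in- and out-degrees are at most three.

## VI. Conclusion

The product form of [1] has a number of zeros that grows with the network. For undirected single-integrator networks, the number of unstable ones is controlled by the distance and the degree alone, and we found its exact worst-case order. Under (S), the same order in the distance holds for all agents with one integrator. A second integrator, or directed links, removes the bound.

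## Appendix A: Proof of Lemma 4

Let $x(s)$ solve $x_c=1$ and $((sI+L)x)_v=0$ for $v\ne c$. Put
$$f(s)=x_o(s)=h(s)/\det(sI+L_c),$$
where $L_c$ is $L$ without row and column $c$. The function $f$ is analytic off $(-\infty,0)$ and has the same zeros there as $h$.

The matrices $e^{-tL_c}$ are entrywise nonnegative and $f(0)=1$. Hence $f$ is the Laplace transform of a probability distribution on $[0,\infty)$.

For $0<\rho\le\Delta$, all $x_v(\rho)$ lie in $(0,1]$. Along the distinguished shortest path, each value is at least the previous one divided by $\rho+\Delta$. Therefore
$$x_v(\rho)\ge e^{-B}\quad\text{on that path.}\tag{5}$$

We need to control $f$ slightly beyond the imaginary axis. This step uses the symmetry of the weights.

**Lemma 6.** *If $0<\rho\le\Delta$, $0<\alpha\le\pi/8$ and $|\arg z|\le\pi/2+\alpha$, then $|f(\rho+z)|\lesssim e^{16B\alpha^2}f(\rho)$.*

*Proof.* Put $p_v=x_v(\rho)$, $\xi_v=x_v(\rho+z)/p_v$ and $\tilde a_{uv}=a_{uv}p_up_v$. Then $\xi_c=1$ and
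$$zp_v^2\xi_v+\sum_u\tilde a_{uv}(\xi_v-\xi_u)=0\qquad(v\ne c).$$
Let $q=\cot^2(2\alpha)\ge1$ and $P_v=|\xi_v|^{2q}$. Multiply by $P_v\bar\xi_v$ and sum to obtain
$$z\sum_{v\ne c}p_v^2P_v|\xi_v|^2+E=\sum_u\tilde a_{uc}(1-\xi_u),\tag{6}$$
where $E=\sum_{\{u,v\}}\tilde a_{uv}E_{uv}$ and $E_{uv}=(\xi_v-\xi_u)(P_v\bar\xi_v-P_u\bar\xi_u)$.

We verify the version of the sector inequality of [6] that we need. Suppose $|\xi_v|\ge|\xi_u|$. Then $\operatorname{Re}E_{uv}=X+X'$, where
$$X=\tfrac12(P_v+P_u)|\xi_v-\xi_u|^2,\qquad X'=\tfrac12(P_v-P_u)(|\xi_v|^2-|\xi_u|^2)\ge0,$$
and $\operatorname{Im}E_{uv}=(P_v-P_u)\operatorname{Im}(\xi_v\bar\xi_u)$. From $1-t^q\le q(1-t)$ on $[0,1]$ we get $(P_v-P_u)|\xi_u|^2\le qP_v(|\xi_v|^2-|\xi_u|^2)$. Hence
$$(\operatorname{Im}E_{uv})^2\le(P_v-P_u)^2|\xi_u|^2|\xi_v-\xi_u|^2\le4qXX'\le q(\operatorname{Re}E_{uv})^2.$$

Thus $|\arg E|\le\pi/2-2\alpha$, and the left side of (6) has modulus at least $|E|\sin\alpha$. By Cauchy–Schwarz, the squared modulus of the right side is at most $\Delta\sum_u\tilde a_{uc}|1-\xi_u|^2\le2\Delta|E|$. So $|E|\le2\Delta/\sin^2\alpha$.

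Suppose $\Lambda=|\xi_o|>2$. After the last node of the distinguished path with $|\xi_v|\le\Lambda/2$, some edge has $|\xi_u-\xi_v|\ge1/\delta$ and an endpoint with $|\xi_v|>\Lambda/2$. By (5), its term $X$ gives $|E|\ge e^{-2B}(\Lambda/2)^{2q}/(2\delta^2)$. Since $4\Delta\delta^2\le e^{2B}$, we get
$$(\Lambda/2)^{2q}\le e^{4B}/\sin^2\alpha.$$
Finally, $1/(2q)\le4\alpha^2$ and $(\sin\alpha)^{-8\alpha^2}$ is bounded. ∎

*Proof of Lemma 4.* The function $u=-\ln f$ increases on $[0,\Delta]$ from $0$ to at most $B$, by (5). We bound the number of roots at each scale by increments of $u$.

Fix $r\le\Delta/2$ and put
$$\rho=\epsilon r,\qquad a_r=u(2\rho)-u(\rho),\qquad b_r=u(2r)-u(\rho)\ge a_r.$$
Let $n_r$ be the number of roots in
$$S=\{r/2<|s|\le r,\ |\arg s|\le\pi/2+\epsilon\}.$$
We work in the larger region $D=\{r/4<|s|<2r,\ |\arg s|<\pi/2+2\epsilon\}$.

*Step 1: a bound on $D$.* The function $F(z)=f(\rho+z)/f(\rho)$ is the Laplace transform of a probability measure $\nu$. From $1-F(\rho)\le a_r$ and $1-F(r)\le b_r$ we get
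$$\nu(t>1/\rho)\le2a_r,\qquad\int\min(1,rt)\,d\nu\le2b_r.$$
Let $F_1(z)=\int_{t\le1/\rho}e^{-zt}d\nu$, which is entire, and let $F_2=F-F_1$.

For $s\in D$, the point $z=s-\rho$ has $|z|\le3r$ and $\operatorname{Re}z\ge-5\rho$. Hence $|F_1(z)-1|\lesssim b_r$. If $\operatorname{Re}z\ge0$, then $|F_2(z)|\le2a_r\le2b_r$.

If $\operatorname{Re}z<0$, take the square centered at $z$ with one side on the imaginary axis. Its points have $|\operatorname{Re}|\le10\rho$ and $|\operatorname{Im}|\ge r/8$. There $|F_1|\le e^{10}$, so Lemma 6 with $\alpha=80\epsilon$ gives $|F_2|\lesssim H:=e^{CB\epsilon^2}$. On the side along the imaginary axis, $|F_2|\le2a_r$. That side has harmonic measure $1/4$ at the center, so $|F_2(z)|\lesssim Ha_r^{1/4}$. In both cases,
$$|f(s)/f(\rho)-1|\le\mathcal E_r:=C(b_r+Ha_r^{1/4})\qquad(s\in D).\tag{7}$$

*Step 2: the Green function.* The Green function of $D$ with pole at $r$ is $\gtrsim\epsilon$ on $S$. To see this, use the coordinate $\ln(s/r)$, in which $D$ is a rectangle. Comparison with the rectangle for $\epsilon=0$ gives a bound $\gtrsim1$ on $[-\ln2,0]\times[-1.1,1.1]$. The rest of $S$ is handled by Harnack's inequality in discs of radius $1/2$, centered in this set and tangent to the horizontal sides.

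*Step 3: counting.* If $\mathcal E_r<1$, then $n_r=0$ by (7). Otherwise the Poisson–Jensen inequality gives
$$\epsilon n_r\lesssim\ln\frac{\sup_D|f|}{f(r)}\le\ln(1+\mathcal E_r)+b_r\lesssim\mathcal E_r.$$
Moreover, $\mathcal E_r\ge1$ implies $\mathcal E_r\lesssim b_r+H^4a_r$. Indeed, either $b_r$ is the larger term in (7), or $Ha_r^{1/4}\gtrsim1$ and this quantity is bounded by a constant times its fourth power. So in all cases
$$\epsilon n_r\lesssim b_r+H^4a_r.$$

Sum over $r=2^{-j}\Delta$, $j\ge1$. The sums telescope, giving $\sum a_r\le B$ and $\sum b_r\le(2+\log_2(1/\epsilon))B$. ∎

## Appendix B: Proof of Theorem 2b

Let $k=\lfloor(\delta-1)\ln(\Delta/2)/\ln40\rfloor$. For $B\ge B_0$ we have $k\asymp B$, and we assume throughout that $k$ is large. We first show that a graph can produce sums of slightly smoothed delays.

**Lemma 7.** *There are a number $\kappa\asymp k$ and a rational function $\Phi$ with $\Phi(0)=1$, $|\Phi(\infty)|\le(26/27)^k$ and*
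$$\big|\Phi(z)-e^{-z-(\operatorname{Im}z)^2/\kappa}\big|\le k^{-1/4}\qquad(\operatorname{Re}z\ge0),\tag{8}$$
*such that the following holds. For any $t_1,\dots,t_J\ge0$ with $J\le e^{k/100}$, there are a graph $K$ with attachments and a number $g>0$ with*
$$\Big|Y_K(z)/g-\sum_j\Phi(t_jz)\Big|\le1/k\qquad(\operatorname{Re}z>0).$$
*In $K$ the distance from $c$ to $o$ is $\delta$, and the degrees, counting attachments, are at most $\Delta$.*

*Proof.* *One branch.* Take a path of $k$ nodes and extend it at each end by $R=2^k$ edges. Give each of the $k$ nodes a new neighbor carrying two attachments, of capacities $\infty$ and $\chi$. With $w=2\chi z$, this neighbor acts as the shunt $y=(1+2w)/(3+4w)$.

The transfer admittance of the branch is $R^{-2}/\prod_{i=1}^k(y+\mu_i)$. Here $\mu_i\in[0,4]$ are the eigenvalues of the path Laplacian with $1/R$ added at both ends. This admittance equals $g\Phi_0(w)$, where $g=R^{-2}/\prod(\frac13+\mu_i)\ge20^{-k}$ and
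$$\Phi_0(w)=\prod_{i=1}^k\frac{1+aw}{1+b_iw},\qquad a=\frac43,\qquad b_i=\frac{2+4\mu_i}{1+3\mu_i}\in\Big[\frac{18}{13},2\Big].$$
Put $m_1=\sum(b_i-a)$ and $m_2=\frac12\sum(b_i^2-a^2)$, both $\asymp k$. Define $\Phi(z)=\Phi_0(z/m_1)$ and $\kappa=m_1^2/m_2$. The claims about $\Phi(0)$ and $\Phi(\infty)$ follow.

*Proof of (8).* For $\operatorname{Re}w\ge0$,
$$1-\Big|\frac{1+aw}{1+b_iw}\Big|^2\gtrsim\min(1,\operatorname{Re}w+|w|^2).$$
So for $z=x+\mathrm i\omega$ with $x\ge0$ we have $|\Phi(z)|\le\exp(-\min(k,x+\omega^2/k)/C)\le1$. If $x+\omega^2/k\ge\ln^2k$, both terms in (8) are therefore $o(k^{-1/4})$. Otherwise $|z|\le2\sqrt k\ln k$, and
$$\ln\Phi(z)=-z+z^2/\kappa+O(|z|^3/k^2)=-z-\omega^2/\kappa+O(k^{-1/2}\ln^3k).$$

*The graph.* Take paths $c,c_1,\dots,c_J$ and $o,o_1,\dots,o_J$. Join $c_j$ to $o_j$ by a branch with $\chi=t_j/(2m_1)$. Also join $c$ to $o$ by a direct path of $\delta$ edges, whose inner nodes each carry $\Delta-2$ attachments of infinite capacity. The degrees are at most $\Delta$, and the distance is $\delta$ because $R>\delta$.

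The direct path contributes to $Y_K$ the reciprocal of a tridiagonal determinant of order $\delta-1$, with diagonal $\Delta/2+1$ and off-diagonal $-1$. This is at most $(\Delta/2)^{1-\delta}\le40^{-k}\le2^{-k}g$.

All potentials have modulus at most $1$, so each branch draws a current of modulus at most $2/R$. Hence $|1-x_{c_j}|\le2J^2/R$. By linearity, the current delivered to $o_j$ is
$$I_j=g\Phi(t_jz)x_{c_j}-y_j'x_{o_j},\qquad|y_j'|\le2/R.$$
Also $|x_{o_j}|\le J^2\max_i|I_i|$. It follows that $\max_i|I_i|\le2g$, and then that $|I_j-g\Phi(t_jz)|\le6gJ^2/R$. The total error is at most $g(6J^3+1)2^{-k}\le g/k$. ∎

Next we find a short list of delays that produces many zeros.

**Lemma 8.** *There are integers $A,Q\ge2$ with $AQ\le(\ln k)^C$, a multiset $\mathcal T$ of $AQ$ nonnegative numbers of which exactly $A$ are zero, and $\gtrsim\ln k\,\sqrt{k\ln\ln k}$ disjoint closed discs in the open right half-plane with the following property. Every function analytic on one of these discs and within $2/k$ of $\sum_{t\in\mathcal T}\Phi(tz)$ there has a zero in its interior.*

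*Proof.* Put $\beta=\lceil3\ln\ln k\rceil$, $A=4^\beta$ and $\eta=(\kappa\beta)^{-1/2}$. Let $\theta$ run over the powers of $8$ in $[k^{1/8},k^{1/4}]$. Their number $m$ satisfies $m\asymp\ln k$ and $m\le1.5^\beta$. Define $\mathcal T$ by
$$\sum_{t\in\mathcal T}e^{-tz}=(1+e^{-z})^\beta\Big[A+\sum_\theta(1+e^{-\eta\theta z})^\beta e^{-\theta z}\Big]+\sum_\theta(1-e^{-\eta\theta z})^\beta e^{-\theta z}.\tag{9}$$
Every negative term of the last sum cancels against a term of the product before it, so the multiplicities are nonnegative integers. The exponent $0$ occurs $A$ times. Setting $z=0$ gives $Q=2^\beta+m$.

*Replacing exponentials by $\Phi$.* Let $z=x+\mathrm i\omega$ with $x\ge0$ and $|\omega|\le2/(\eta k^{1/8})$. Each exponent in (9) is either an integer $t\le\beta$, or has the form $t=\theta(1+O(\beta k^{-1/8}))$. In the first case $e^{-t^2\omega^2/\kappa}=1+O(\beta^3k^{-1/4})$. In the second, $e^{-t^2\omega^2/\kappa}=e^{-\beta(\eta\theta\omega)^2}+O(\beta k^{-1/8})$. The coefficients have total modulus $(\ln k)^{O(1)}$, so (8) gives
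$$\sum_{t\in\mathcal T}\Phi(tz)=[4(1+e^{-z})]^\beta\big(1+O(m2^{-\beta})\big)+\sum_\theta W_\theta(z)+O(k^{-1/9}),\tag{10}$$
where
$$W_\theta(z)=(1-e^{-\eta\theta z})^\beta e^{-\theta z-\beta(\eta\theta\omega)^2}.$$

*Locating a zero.* Call $\omega_0$ *good for $\theta$* if
$$\tfrac12\le\eta\theta\omega_0\le1,\qquad0.25\le8|\cos(\omega_0/2)|\le0.3.$$
Put $K_1=[4(1+e^{-\mathrm i\omega_0})]^\beta$ and $K_2=W_\theta(\mathrm i\omega_0)$. On $[\frac12,1]$ the function $2\sin(v/2)e^{-v^2}$ is log-concave and at most $ve^{-v^2}$, so it lies in $[0.35,0.43]$. Therefore
$$0.25^\beta\le|K_1|\le0.3^\beta,\qquad0.15\beta\le\ln|K_2/K_1|\le0.55\beta.\tag{11}$$

On the half-disc $\{|z-\mathrm i\omega_0|\le\beta/\theta,\ \operatorname{Re}z\ge0\}$, the terms of (10) behave as follows, uniformly as $k\to\infty$.

- The first term is $K_1(1+o(1))$, since $\beta^2/\theta\to0$.
- We have $W_\theta(z)=K_2e^{-\theta(z-\mathrm i\omega_0)}(1+o(1))$, since $\beta^2\eta\to0$.
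- For $\theta'\le\theta/8$ we have $|W_{\theta'}|\le(\eta\theta'|z|)^\beta\le0.13^\beta$.
- For $\theta'\ge8\theta$ we have $|W_{\theta'}|\le(2e^{-9})^\beta$.

The terms with $\theta'\neq\theta$ sum to at most $0.195^\beta=o(|K_1|)$ in modulus. The errors $O(k^{-1/9})$ and $2/k$ are also $o(|K_1|)$.

By (11), the function $K_1+K_2e^{-\theta(z-\mathrm i\omega_0)}$ has a zero $z_0$ with $\theta\operatorname{Re}z_0\in[0.15\beta,0.55\beta]$ and $|\operatorname{Im}z_0-\omega_0|\le\pi/\theta$. The disc $|z-z_0|\le1/\theta$ lies in the interior of the half-disc. On its boundary this function equals $K_1(1-e^{-\theta(z-z_0)})$, which has modulus at least $|K_1|/4$. All the errors there are $o(|K_1|)$, so Rouché's theorem gives the required zero.

*Counting the discs.* The frequencies good for $\theta$ have measure $\gtrsim1/(\eta\theta)$. A maximal $10/\theta$-separated subset of them has $\gtrsim1/\eta$ points, and their discs are disjoint. Discs for different $\theta$ are disjoint because their frequency ranges are separated by a factor of at least $4$. The total is $\gtrsim m/\eta\asymp\ln k\,\sqrt{k\ln\ln k}$. ∎

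*Proof of Theorem 2b.* We repeat the list $\mathcal T$ at widely separated time scales. Let $l_0$ be the largest integer with $AQ^{l_0}\le e^{k/100}$, so that $l_0\gtrsim k/\ln\ln k$.

For $\tau>1$, form the list $t_1,\dots,t_J$ as follows. Start with $A$ zeros. At each level $l=0,\dots,l_0-1$, append $Q^l$ copies of $\tau^lt$ for every nonzero $t\in\mathcal T$. Exactly $AQ^l$ entries precede level $l$, and $J=AQ^{l_0}$.

Put $z=\zeta/\tau^l$, with $\zeta$ in the discs of Lemma 8, and let $\tau\to\infty$. The terms $\Phi(t_jz)$ before level $l$ tend to $1$, and those after it tend to $\Phi(\infty)$. Since $J|\Phi(\infty)|\le e^{-k/50}$, for large $\tau$ and all $l$ we have
$$\Big|Q^{-l}\sum_j\Phi(t_j\zeta/\tau^l)-\sum_{t\in\mathcal T}\Phi(t\zeta)\Big|\le1/k.$$
Fix such a $\tau$, also large enough that the rescaled discs of different levels are disjoint.

Let $K$ be given by Lemma 7 for this list. By Lemma 8, $Y_K$ has a zero in each rescaled disc. The number of these zeros is
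$$\gtrsim\frac{k}{\ln\ln k}\cdot\ln k\,\sqrt{k\ln\ln k}\asymp\Psi(B).$$

The function $Y_K$ is positive for $z>0$, so it is not identically zero. By Lemma 1 and Hurwitz's theorem, for all large $d$ the polynomial $h$ of $K_d$ has at least as many roots $z_i/(d2^d)$, with the $z_i$ in a fixed compact subset of the open right half-plane. The graph $K_d$ is unweighted and belongs to $\mathcal C(\delta,\Delta)$. ∎
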